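# A Converse to Dimension-Free Moment Estimation with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** − The moments of a bounded random vector can be estimated from a sample whose size does not depend on the dimension. We prove a converse. Let $n\ge C\delta^{-3}$, and take two distributions on the unit ball whose moment embeddings are within $\exp(-Cn/\delta^2)$. Their points can be moved by at most $\delta$ so that the two laws of the kernel matrix of $n$ points become nearly identical. Consequently a continuous, rotation-invariant quantity can be tested or estimated independently of the dimension if and only if it is uniformly continuous in the moments. The linear dependence of the exponent on $n$ is optimal. We also show that two sets have a margin in one fixed feature space whenever some kernel algorithm learns to separate them under all distributions on small neighbourhoods of them.

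## 1 Introduction

Shawe-Taylor and Cristianini [1] showed that a mean in feature space is estimated with error $O(R/\sqrt\ell)$ from $\ell$ points in a ball of radius $R$, whatever the dimension. Since higher moments are means for polynomial kernels, they inherit the same guarantee. The authors proposed building learning algorithms on these estimates. This raises the question of what such algorithms miss. Can anything other than moments be learned from a kernel matrix whose size does not grow with the dimension?

Our core result says that nothing else can, provided the quantity sought is insensitive to small displacements of the data. If two distributions on the unit ball have sufficiently close moments, we displace their points slightly so that no function of the kernel matrix tells them apart. The function may be discontinuous and computationally unbounded. Agreement of $O(n)$ moments defeats $n$ points in every dimension, and this order is optimal.

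We apply this to distances between distributions that are rotation-invariant and continuous in the positions of atoms. Such a distance admits a dimension-free two-sample test exactly when it is controlled by the maximum mean discrepancy [2] of one fixed kernel. The same criterion decides which parameters can be estimated. For distances dominated by the Wasserstein distance we find the optimal exponent in this control. For instance, if the empirical distribution converges at rate $n^{-1/2}$, then agreement of $k$ moments forces distance $O(k^{-1/3})$.

The last application is a converse to margin bounds. Suppose some kernel algorithm learns to separate two sets, for every distribution and in spite of small displacements. Then the sets have a margin in the fixed feature space, and the minimax classifier of Lanckriet *et al.* [3] certifies their separation from means and covariances there.

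The characterisation is modelled on two earlier ones. Testable graph parameters are those continuous in the cut metric [4], and continuous symmetric properties of discrete distributions are testable according to their frequency moments [5]. For vectors, moments control the Wasserstein distance at a cost growing with the dimension [6, 7], and kernel norms control it on restricted families of distributions [8]. Dagan and Feldman [9] use matching moments against non-adaptive statistical queries, whereas our observer sees the sample itself. Symmetry yields lower bounds for particular learning problems [10]. Without symmetry, learnable classes need not embed with a useful margin [11]. We know of no earlier characterisation that covers all dimensions and all distributions on the ball.

Section 2 proves the base result. Section 3 treats testing and estimation, including the lower bounds. Section 4 treats classification, and Section 5 lists what remains open.

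## 2 Base Result

We regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$. A *distribution* is a Borel probability measure on the unit ball of some $\mathbb R^d$, and $\hat P_N$ is the empirical distribution of $N$ independent points from $P$. The *kernel matrix* of a sequence of points is the matrix of their inner products. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Total variation distance is denoted by TV, and $C,c$ are positive absolute constants.

A kernel matrix reveals lengths, so we include the squared length among the coordinates. Let

$$\phi(x)=\frac{(x,|x|^2)}{\sqrt2},\qquad M_j(P)=\mathbb E_P\,\phi(x)^{\otimes j},\qquad \Phi(x)=\bigoplus_{j\ge0}2^{-(j+1)/2}\phi(x)^{\otimes j}.$$

The kernel of $\Phi$ is $1/(2-\langle\phi(x),\phi(z)\rangle)$, a variant of the kernel in [12], and $|\Phi(x)|\le1$. Define the *moment distance*

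$$\Delta(P,Q)=|\mathbb E_P\Phi-\mathbb E_Q\Phi| .$$

Then

$$\|M_j(P)-M_j(Q)\|_F\le2^{(j+1)/2}\Delta(P,Q).\tag{1}$$

If the ordinary moments of $P$ and $Q$ agree up to order $k$, then $M_j(P)=M_j(Q)$ for $j\le k/2$, and hence

$$\Delta(P,Q)\le2^{1-k/4}.\tag{2}$$

By Theorem 3 of [1], with probability at least $1-\eta$,

$$\Delta(P,\hat P_N)\le\big(2+\sqrt{2\ln(1/\eta)}\big)/\sqrt N .\tag{3}$$

We quote three standard inequalities.

**Theorem 1** ([13, 14]) *Let $t>0$.*

*(i) A function of $n$ independent variables, which changes by at most $2$ when one variable changes, exceeds its mean by $t$ with probability at most $e^{-t^2/2n}$.*

*(ii) For a matrix $A$ and a standard Gaussian vector $g$, we have $|A'g|\le\|A\|_F+t\|A\|$ with probability at least $1-e^{-t^2/2}$.*

*(iii) For $r\le m$, the least singular value of an $r\times m$ standard Gaussian matrix is at least $\sqrt m-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.*

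Our first step is to show that Gaussian noise hides everything except the moments. The usual $\chi^2$ comparison of Gaussian mixtures, as in [15], has an exponent quadratic in the signal strength. To obtain a linear one we use the square of a band-limited function, a device familiar from [16].

**Lemma 2** *Let $A$ be a matrix, $g$ an independent standard Gaussian vector, $t>0$ and $\Lambda=\|A\|_F+t\|A\|$. The laws of $A\phi(x)+g$ for $x\sim P$ and for $x\sim Q$ are within total variation distance*

$$e^{2\Lambda}\Delta(P,Q)+2e^{-t^2/4}.$$

**Proof.** Let $\psi_0$ be the square root of the density of $g$. With the unitary Fourier transform, $|\hat\psi_0|^2$ is the density of $g/2$. Define the real function $\psi$ by

$$\hat\psi(\omega)=\hat\psi_0(\omega)\,\mathbf 1\{|A'\omega|\le\Lambda/2\}.$$

Theorem 1(ii) gives $\|\psi_0-\psi\|_2\le e^{-t^2/4}$, so $\|\psi_0^2-\psi^2\|_1\le2e^{-t^2/4}$.

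Expanding the exponential in the inversion formula gives

$$\psi(u-A\phi(x))=\sum_{a\ge0}\langle T_a(u),\phi(x)^{\otimes a}\rangle ,$$

where $T_a$ has Fourier transform $(-iA'\omega)^{\otimes a}\hat\psi(\omega)/a!$. By Plancherel's theorem the $L^2$ norm of $\|T_a\|_F$ is at most $(\Lambda/2)^a/a!$. Square the series and apply the Cauchy–Schwarz inequality to each term. With (1) this gives

$$\int\big|(\mathbb E_P-\mathbb E_Q)\,\psi(u-A\phi(x))^2\big|\,du\le\sum_{a,b\ge0}\frac{(\Lambda/2)^{a+b}}{a!\,b!}\|M_{a+b}(P)-M_{a+b}(Q)\|_F\le\sqrt2\,e^{\sqrt2\Lambda}\Delta(P,Q).$$

Replacing $\psi^2$ by $\psi_0^2$ adds at most $4e^{-t^2/4}$. Total variation is half the $L^1$ distance. ■

We cannot simply add such noise to the data, since in high dimension its length would be enormous. Instead we add noise in $O(n)$ directions, chosen so that it reaches every inner product in a sample of size $n$.

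**The displacement.** Fix $0<\delta\le1$, an integer $n\ge C_0\delta^{-3}$ with $C_0$ a large absolute constant, and a reference distribution $R$ on $\mathbb R^d$. Put $m=16n$ and $\sigma=\delta/4$, and enlarge $d$ so that $d\ge m$.

Let $E$ be spanned by the top $m$ eigenvectors of $\mathbb E_Rxx'$, and let $\Pi$ be the projection onto $E$. The remaining eigenvalues are at most $1/m$, because the trace is at most $1$. Adjoin to $\mathbb R^d$ an orthogonal space $F$ of dimension $m$, and further orthonormal vectors $f_1,\dots,f_{n^4}$.

Given $x$, draw independently

- Gaussian vectors $\xi\in E$ and $\zeta\in F$, each with covariance $(\sigma^2/m)I$ on its space;
- a scalar $\nu\sim N(0,\sigma^4/m)$;
- an index $J$ uniform on $\{1,\dots,n^4\}$.

Call the draw *good* if

$$|\xi|^2+|\zeta|^2\le3\sigma^2,\qquad 2|\langle x,\xi\rangle|\le\sigma^2,\qquad|\nu|\le\sigma^2 .$$

By Gaussian tail bounds a draw is bad with probability at most $Ce^{-c\delta^2n}\le Ce^{-cn^{1/3}}\le n^{-3}$. For a good draw the number

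$$s=5\sigma^2+\nu-2\langle x,\xi\rangle-|\xi|^2-|\zeta|^2$$

lies in $[0,7\sigma^2]$, and we set $x^*=x+\xi+\zeta+\sqrt s\,f_J$. Then

$$|x^*|^2=|x|^2+5\sigma^2+\nu,\qquad|x^*-x|^2\le10\sigma^2\le\delta^2 .$$

Let $\tilde x$ be the nearest point of the unit ball to $x^*$. For a bad draw let $\tilde x=x$. In both cases $|\tilde x-x|\le\delta$.

**The kernel matrix.** Displace $n$ points $x_1,\dots,x_n$ independently, and define a matrix $\Gamma$ by

$$\Gamma_{il}=\langle x_i+\xi_i+\zeta_i,\;x_l+\xi_l+\zeta_l\rangle\quad(i\ne l),\qquad\Gamma_{ii}=|x_i|^2+5\sigma^2+\nu_i .$$

With probability at least $1-2n^{-2}$ all draws are good and the indices $J_i$ are distinct. In that case $\Gamma$ is the kernel matrix of the $x_i^*$, and the kernel matrix of the $\tilde x_i$ is a fixed function of $\Gamma$. It therefore suffices to study the law of $\Gamma$.

**Changing one point.** Suppose the points are independent and their laws are at most $4R$ as measures. We change the law of $x=x_i$ from $P$ to $Q$, conditioning on all variables attached to the other points.

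Let $X$ have rows $(I-\Pi)x_l$ and let $Y$ have rows $\zeta_l$, for $l\ne i$. Always $\|X\|_F^2\le n$. By Theorem 1(iii), with probability at least $1-e^{-n/2}$ the matrix $Y$ has a right inverse $Y^+$ with $\|Y^+\|\le2/\sigma$.

The matrix $X'X$ is a sum of independent terms of Frobenius norm at most $1$. Hence $\mathbb E\|X'X-\mathbb EX'X\|_F\le\sqrt n$. Also $\|\mathbb EX'X\|\le4n/m$ by the choice of $E$. Theorem 1(i) now shows that, with probability at least $1-n^{-3}$,

$$\|X\|^2\le\tfrac14+\sqrt n+\sqrt{6n\ln n}.$$

Assume that both events occur. For $l\ne i$ we have

$$\Gamma_{il}=\langle\Pi x+\xi,\;\Pi x_l+\xi_l\rangle+\big(Y(Y^+Xx+\zeta)\big)_l .$$

Thus $\Gamma$ depends on the $i$th point only through

$$\frac{\sqrt m}{\sigma}\Big(\Pi x+\xi,\;\;Y^+Xx+\zeta,\;\;\frac{|x|^2+\nu}{\sigma}\Big).$$

This vector has the form $A\phi(x)+g$ with $g$ standard Gaussian, where

$$\|A\|_F^2\le\frac{2m}{\sigma^2}\Big(m+\frac{4n+1}{\sigma^2}\Big)\le\frac{Cn^2}{\delta^4},\qquad\|A\|^2\le\frac{2m}{\sigma^2}\Big(1+\frac{4\|X\|^2+1}{\sigma^2}\Big)\le\frac{Cn\sqrt{n\ln n}}{\delta^4}.$$

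Apply Lemma 2 with $t=4\sqrt{\ln n}$, for which $\Lambda\le Cn/\delta^2$. After removing the conditioning, the law of $\Gamma$ has changed by at most $e^{Cn/\delta^2}\Delta(P,Q)+Cn^{-3}$ in total variation.

Changing the $n$ laws one at a time gives the base result.

**Theorem 3** *There is an absolute constant $C_0\ge10$ with the following property. Let $0<\delta\le1$, let $n\ge C_0\delta^{-3}$, and let $R$ be a distribution. There is a random map $x\mapsto\tilde x$, into the unit ball of a space of larger finite dimension, that always satisfies $|\tilde x-x|\le\delta$ and for which the following holds.*

*Let $x_i\sim P_i$ and $z_i\sim Q_i$, $i=1,\dots,n$, be independent and independently displaced, where $P_i,Q_i\le4R$. Then the laws of the kernel matrices of $(\tilde x_i)$ and $(\tilde z_i)$ are within total variation distance*

$$e^{C_0n/\delta^2}\max_i\Delta(P_i,Q_i)+\frac1n .$$

## 3 First Applications

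A *distance* $D$ will mean a pseudometric on the set of all distributions. It is *invariant* if it is unchanged when one orthogonal map is applied to both arguments. It is *continuous* if, for each $N$ and $d$, the distance between the uniform distributions on $(x_1,\dots,x_N)$ and $(z_1,\dots,z_N)$ is a continuous function of these points in the ball of $\mathbb R^d$. Examples include the Wasserstein distance $W_1$ and its projected versions.

We say that $D$ is *$(\epsilon,\ell)$-testable* if in every dimension some test, given $\ell$ points from each of $P$ and $Q$, accepts with probability at least $2/3$ when $P=Q$ and at most $1/3$ when $D(P,Q)>\epsilon$. The test may be arbitrary and may depend on the dimension.

**Theorem 4** *Let $D$ be an invariant distance and $0<\delta\le1$. Suppose that $D(P,\tilde P)\le\epsilon$ whenever $P$ and $\tilde P$ can be coupled with displacement at most $\delta$. If $D$ is $(\epsilon,\ell)$-testable with $\ell\ge C_0\delta^{-3}$, then*

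$$\Delta(P,Q)\le e^{-3C_0\ell/\delta^2}\quad\Longrightarrow\quad D(P,Q)\le3\epsilon .$$

**Proof.** Apply Theorem 3 with $R=(P+Q)/2$ and $n=2\ell$. Let $\tilde P,\tilde Q$ be the displaced distributions. Precede the test for their ambient space by a uniformly random orthogonal map. By invariance its guarantees are preserved. Its acceptance probability is now a function of the kernel matrix, since sequences with the same kernel matrix differ by an orthogonal map.

The kernel matrices for the inputs $(\tilde P,\tilde P)$ and $(\tilde P,\tilde Q)$ are within total variation distance less than $1/3$. The second input is therefore accepted with probability greater than $1/3$, so $D(\tilde P,\tilde Q)\le\epsilon$. The triangle inequality completes the proof. ■

For the qualitative statement, stability under displacement follows from the other hypotheses.

**Theorem 5** *For a continuous invariant distance $D$ the following are equivalent.*

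*(a) For every $\epsilon>0$ there is an $\ell$ such that $D$ is $(\epsilon,\ell)$-testable.*

*(b) $D(P,\hat P_N)\to0$ in probability, uniformly over all distributions in all dimensions.*

*(c) For every $\epsilon>0$ there is a $\tau>0$ such that $\Delta(P,Q)\le\tau$ implies $D(P,Q)\le\epsilon$.*

**Proof.** By (3), (c) implies (b). Thresholding $D(\hat P_N,\hat Q_N)$ shows that (b) implies (a).

Assume (a). A majority vote reduces both error probabilities to any $\eta>0$, using some number $\ell'$ of points from each distribution. Run this test on $P$ and $\hat P_N$. Unconditionally, $\ell'$ draws from $\hat P_N$ are within total variation distance $\ell'^2/N$ of independent draws from $P$, since they differ only when an index is repeated. The test therefore rejects with probability at most $\eta+\ell'^2/N$. Hence

$$(1-\eta)\Pr\{D(P,\hat P_N)>\epsilon\}\le\eta+\ell'^2/N,$$

which gives (b).

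Finally assume (a) and (b). Choose $N$ so that $D(P,\hat P_N)\le\epsilon/3$ with probability at least $2/3$ for every $P$. Any $2N$ points can be rotated into $\mathbb R^{2N}$. By continuity and compactness there is thus a $\delta\in(0,1]$ such that moving each of $N$ equally weighted atoms by at most $\delta$ moves their distribution by at most $\epsilon/3$.

If $P$ and $\tilde P$ are coupled with displacement at most $\delta$, draw $N$ coupled pairs. With positive probability both empirical distributions are within $\epsilon/3$ of their sources, so $D(P,\tilde P)\le\epsilon$. Theorem 4, with $\ell$ increased if necessary, gives (c). ■

Hence the kernel two-sample test for $\Phi$ detects, from a dimension-free sample, every discrepancy of this kind that any dimension-free test detects. Theorem 4 and (3) bound its sample size by $\exp(C\ell/\delta^2)$.

**Corollary 6** *Let $F$ be a parameter with values in a separable metric space, such that $\operatorname{dist}(F(P),F(Q))$ is a continuous invariant distance. Then $F$ can be estimated to every accuracy and confidence, from a sample size independent of the distribution and the dimension, if and only if it is uniformly continuous with respect to $\Delta$.*

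**Proof.** An estimator yields (a), by comparing the two estimates. Conversely, (b) says that $F(\hat P_N)$ is such an estimator. ■

The corollary covers invariant scalars, and also vectors and tensors that rotate with the data. Neither hypothesis can be dropped:

- The estimable parameter $\mathbb E\sum_i(-1)^ix_i^2$ is not invariant. It separates the uniform distributions on the even and on the odd basis vectors.
- The estimable parameter $\Pr\{\langle x,x'\rangle=0\}$, for independent $x,x'$, is not continuous. It separates the uniform distributions on a basis and on the sphere.

In both cases $\Delta\to0$ as the dimension grows.

We next determine how $D$ depends on $\Delta$ when a convergence rate is known. The tool is a version of the multivariate Jackson theorem [6] that also keeps track of the length of the residual.

**Lemma 7** *Let $\Pi$ be the projection onto a subspace of dimension $m-1$. Put $y(x)=(\Pi x,\pm|x-\Pi x|)\in\mathbb R^m$, with an independent uniform sign. For every 1-Lipschitz function $h$ on the unit ball of $\mathbb R^m$ and every integer $k\ge1$,*

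$$|\mathbb E_Ph(y)-\mathbb E_Qh(y)|\le81m/k+2\cdot4^k\Delta(P,Q).$$

**Proof.** The left side is at most $2$, so assume $m\le k/40$. Put $\Lambda=k/10$ and $\Delta=\Delta(P,Q)$. Subtract $h(0)$, extend $h$ to a 1-Lipschitz function on $\mathbb R^m$, and clip it at $\pm\min\{1,(2-|y|)_+\}$. This does not change it on the unit ball.

Let $\hat\psi(\omega)$ be proportional to $(1-4|\omega|^2/\Lambda^2)_+$, with $\|\psi\|_2=1$. The probability density $K=\psi^2$ has characteristic function supported in $|\omega|\le\Lambda$. By Plancherel's theorem,

$$\int|u|^2K(u)\,du=\|\nabla\hat\psi\|_2^2=2m(m+4)/\Lambda^2 .$$

Therefore $|h-h*K|\le4m/\Lambda$.

The unit ball of $\mathbb R^m$ has volume $v_m\le(2\pi e/m)^{m/2}$. By Fourier inversion, $h*K$ is an integral of the functions $e^{i\langle\omega,y\rangle}$, $|\omega|\le\Lambda$, against a complex measure of total mass at most

$$(2\pi)^{-m}(2^mv_m)(\Lambda^mv_m)\le(2e\Lambda/m)^m\le e^{2\Lambda}.$$

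It remains to compare the characteristic functions of $y$. Assign the *weight* $\sum\|T_{jl}\|_F$ to an expression $\sum|x|^{2l}\langle T_{jl},x^{\otimes j}\rangle$. Weights are submultiplicative. The tensor $\mathbb E|x|^{2l}x^{\otimes j}$ is $2^{(j+l)/2}$ times a block of $M_{j+l}$. So by (1), an expression of degree at most $k$ and weight $w$ has expectations differing by at most $2^{k+1}w\Delta$.

For $g$ standard Gaussian in the range of $\Pi$ we have $|\Pi x|^{2i}=\mathbb E\langle g,x\rangle^{2i}/(2i-1)!!$. This has weight at most

$$\frac{\mathbb E|g|^{2i}}{(2i-1)!!}\le2^i\binom{m+i-1}{i}\le2^m4^i .$$

Thus $(|x|^2-|\Pi x|^2)^a$ has weight at most $2^m5^a$. Write $\omega=(\omega_1,\omega_0)$ with $\omega_0$ the last coordinate. Averaged over the random sign, $\langle\omega,y\rangle^j$ is then an expression of degree $j$ and weight at most $2^m(|\omega_1|+\sqrt5|\omega_0|)^j\le2^m(3\Lambda)^j$.

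Taylor expansion to order $k$ shows that the two characteristic functions differ on $|\omega|\le\Lambda$ by at most $2^me^{3\Lambda}2^{k+1}\Delta+2(e/10)^k$. The total error is at most

$$80m/k+2^me^{k/2}2^{k+1}\Delta+2\cdot3^{-k}.$$

Since $2^me^{k/2}\le2^k$ and $2\cdot3^{-k}\le m/k$, the lemma follows. ■

**Theorem 8** *Let $D\le W_1$ be an invariant distance and let $r_n=\sup_P\mathbb ED(P,\hat P_n)$. For all integers $n,k\ge1$,*

$$D(P,Q)\le4r_n+162\,n/k+2\cdot4^k\Delta(P,Q).$$

*In particular, if $r_n\le n^{-a}$ for all $n$, where $0<a\le1/2$, then $\Delta(P,Q)\le\tau\le1/16$ implies*

$$D(P,Q)\le C\big(\ln(1/\tau)\big)^{-a/(1+a)} .$$

**Proof.** Consider the distance between two empirical distributions on $n$ points each. Fix all points but one, and let $\Pi$ project onto the span of the fixed points. As a function of the remaining point $x$, the distance is $(1/n)$-Lipschitz and is unchanged by orthogonal maps fixing that span. It therefore equals $h(y(x))/n$, where $h$ is 1-Lipschitz and even in its last coordinate, and $m\le2n$.

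Let $\hat P_n'$ be an independent copy of $\hat P_n$. Change the laws of its points from $P$ to $Q$ one at a time. Lemma 7 gives

$$\mathbb ED(\hat P_n,\hat Q_n)\le\mathbb ED(\hat P_n,\hat P'_n)+162\,n/k+2\cdot4^k\Delta(P,Q).$$

The first term on the right is at most $2r_n$, and the left side is at least $D(P,Q)-2r_n$. For the last claim take $k=\lfloor\frac14\log_2(1/\tau)\rfloor$ and $n=\lceil k^{1/(1+a)}\rceil$. ■

One construction provides lower bounds for both Theorem 4 and Theorem 8.

**Proposition 9** *Let $k\ge d\ge2$ be integers, $\theta=d/(100k)$ and $n=\lceil4d\ln(3/\theta)\rceil$. There is an invariant distance $D\le W_1$ with*

$$r_N\le\theta\min\{1,n/N\}+\theta/\sqrt N\quad\text{for all }N,$$

*and there are distributions $P,Q$ with equal moments up to order $k$ such that $D(P,Q)\ge\theta/4$.*

**Proof.** Let $P$ be uniform on the unit ball of $\mathbb R^d$. By Tchakaloff's theorem [17], its moments up to order $k$ are those of a distribution $Q$ supported on a subset $S$ of the ball with $|S|\le\binom{k+d}{d}\le(2ek/d)^d$. Define

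$$G(x_1,\dots,x_n)=\inf_U\frac1n\sum_{i=1}^n\min\{\theta,\operatorname{dist}(x_i,US)\},$$

where $U$ ranges over linear isometric embeddings of $\mathbb R^d$ into Euclidean spaces. For a distribution $\mu$ let $F(\mu)$ be the expectation of $G$ on $n$ independent points from $\mu$. Put $D(\mu,\mu')=|F(\mu)-F(\mu')|$. This is invariant, and coupling the samples shows that $D\le W_1$.

Changing one argument changes $G$ by at most $\theta/n$. Among $n$ draws from $\hat\mu_N$, the expected number of repeated indices is at most $n^2/N$. Replacing these draws by fresh points shows that $F(\hat\mu_N)$ has bias at most $\theta\min\{1,n/N\}$. Changing one of the $N$ sample points changes $F(\hat\mu_N)$ by at most $\theta/N$, so its variance is at most $\theta^2/N$. This proves the bound on $r_N$.

Clearly $F(Q)=0$. Suppose that $G<\theta/2$ on a sample from $P$. After projecting onto $\mathbb R^d$, at least half of the points lie within $\theta$ of $VS$ for some $d\times d$ matrix $V$ with $\|V\|\le1$. These matrices have a $\theta$-net in operator norm of size at most $(3/\theta)^{d^2}$. For a fixed member $V_0$ of the net, one point lies within $2\theta$ of $V_0S$ with probability at most

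$$|S|(2\theta)^d\le(4e/100)^d\le e^{-2d}.$$

Hence

$$\Pr\{G<\theta/2\}\le(3/\theta)^{d^2}\,2^n\,e^{-dn}\le e^{-dn/4}\le\tfrac12 ,$$

and $F(P)\ge\theta/4$. ■

First take $k=d$ and $\epsilon=\delta=1/2000$. By Markov's inequality, $D$ is $(\epsilon,\ell)$-testable with $\ell=Cd$. Yet $D(P,Q)>3\epsilon$, while $\Delta(P,Q)\le2^{1-d/4}$ by (2). The exponent in Theorem 4 must therefore be at least linear in $\ell$.

Next, for large $k$, take $d=\lfloor ck(k\ln k)^{-a/(1+a)}\rfloor$ with $c$ small. Then $\theta n^a\le1$, so $r_N\le2N^{-a}$ and $D/2$ satisfies the hypothesis of Theorem 8. Also $D(P,Q)$ is at least of order $(k\ln k)^{-a/(1+a)}$, while $\Delta(P,Q)\le2^{1-k/4}$. The exponent $a/(1+a)$ is therefore optimal.

## 4 Margins and Minimax Classification

In this section points lie in the unit ball of an infinite-dimensional separable Hilbert space, on which $\Phi$ is defined by the same formula. A *kernel learner* is any randomised rule that predicts a label in $\{-1,+1\}$ from the $\ell$ training labels and the kernel matrix of the training points and the test point.

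Let $A_{+}$ and $A_{-}$ be disjoint nonempty subsets of the ball. A distribution of labelled points is *$\delta$-close* to them if, almost surely, a point with label $y$ lies within $\delta$ of $A_y$.

**Theorem 10** *Let $0<\delta\le1$ and $\ell\ge C_0\delta^{-3}$. Suppose that, for every finite-dimensional subspace $V$, some kernel learner using $\ell$ examples has expected error at most $\eta$ on every $\delta$-close distribution supported in $V$. Then there are $w$ and $b$ with $|w|\le e^{C\ell/\delta^2}$ such that*

$$|\langle w,\Phi(x)\rangle+b-y|\le\beta:=2\eta+1/\ell\qquad\text{for all }x\in A_y,\ y=\pm1 .$$

**Proof.** Write $y(x)$ for the label of $x\in A=A_+\cup A_-$. Let $P,Q$ be finitely supported on $A$. Let $R_\pm$ be the class-conditional laws of $(P+Q)/2$, with $P$ substituted if a class has no mass. Apply Theorem 3 with $n=\ell+1$ and $R=(P+Q+R_++R_-)/4$.

Train the learner for the resulting space on pairs $(\tilde x,y(x))$ with $x\sim(P+Q)/2$. This distribution is $\delta$-close. Let $h_P$ and $h_Q$ be the expected predictions when the test point is drawn from $P$ or from $Q$ and then displaced. The two error probabilities sum to at most $2\eta$, so

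$$|h_P-\mathbb E_Py|+|h_Q-\mathbb E_Qy|\le4\eta .$$

Conditionally on their labels, the training points are independent with laws $R_\pm$ before displacement. Theorem 3 therefore gives $|h_P-h_Q|\le L\Delta(P,Q)+2/\ell$, where $L=2e^{C_0(\ell+1)/\delta^2}$. Consequently

$$\min_{|w|\le L}(\mathbb E_P-\mathbb E_Q)\big(y-\langle w,\Phi\rangle\big)=(\mathbb E_P-\mathbb E_Q)\,y-L\Delta(P,Q)\le2\beta .$$

Apply the minimax theorem, with $(P,Q)$ ranging over distributions on a fixed finite subset of $A$. It provides a $w$ with $|w|\le L$ for which $y-\langle w,\Phi\rangle$ has oscillation at most $2\beta$ on that subset. By weak compactness of the ball, one $w$ works on all of $A$. Take $b$ to be the midpoint of the range of $y-\langle w,\Phi\rangle$. ■

When $\beta<1$, the two sets have margin at least $(1-\beta)e^{-C\ell/\delta^2}$ in the feature space. Now take any class-conditional distributions on $A_\pm$. Along $w$, their means differ by at least $2(1-\beta)$ and their standard deviations are at most $\beta$. Given the true means and covariances of $\Phi$, the minimax classifier of [3] therefore has $\kappa_\star\ge(1-\beta)/\beta$, in the notation of [1], and certifies an error of at most

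$$\frac1{1+\kappa_\star^2}\le\frac{\beta^2}{\beta^2+(1-\beta)^2}.$$

For invariant function classes we obtain an equivalence that applies to arbitrary learners. Call a labelled distribution or sequence *$\rho$-separated* by a class $\mathcal H$ if some $f\in\mathcal H$ satisfies $yf(x)\ge\rho$ on it.

**Corollary 11** *Let $\mathcal H$ be a class of 1-Lipschitz functions on the ball that is closed under composition with orthogonal maps. The following are equivalent.*

*(a) For every $\rho>0$, some learner with a fixed finite sample size has expected error at most $1/3$ on all $\rho$-separated distributions.*

*(b) For every $\rho>0$ there is a $\gamma>0$ such that, for each $f\in\mathcal H$, the images under $\Phi$ of $\{f\ge\rho\}$ and $\{f\le-\rho\}$ are separated by a hyperplane with margin $\gamma$.*

*(c) For every $\rho>0$, some online learner makes a bounded number of mistakes on all $\rho$-separated sequences.*

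**Proof.** Assume (a). We may suppose that $\rho\le1$ and that both sets in (b) are nonempty. Take a learner for $\rho/2$, and increase its sample size $\ell$ to at least $8C_0\rho^{-3}$. On a finite-dimensional subspace $V$, apply a common uniformly random orthogonal map of $V$ to the training and test points. This produces a kernel learner with the same guarantee, because $\mathcal H$ is invariant.

Every distribution that is $(\rho/2)$-close to the two sets is $(\rho/2)$-separated. Theorem 10 with $\eta=1/3$ gives (b), with $\gamma=e^{-C\ell/\rho^2}$.

The perceptron algorithm on $(\Phi(x),1)$ makes $O(1+\gamma^{-2})$ mistakes, so (b) implies (c). Finally, run an online learner with mistake bound $M$ on a random initial segment of $3M$ examples. Its expected error is at most $1/3$, so (c) implies (a). ■

## 5 Conclusions

For bounded data, the moments estimated in [1] determine every continuous, rotation-invariant quantity that can be estimated independently of the dimension. An arbitrary test on $\ell$ points can be replaced by a comparison of moment embeddings at an accuracy exponentially small in $\ell$, and this exponential cost is unavoidable. For invariant classes of Lipschitz functions, learnability at every level of separation is equivalent to having a margin for one fixed kernel.

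Two quantitative questions remain. We have not determined the best power of $\delta$ in Theorem 3. We also have no matching lower bound for Theorem 10, where learnability under every distribution might force a larger margin than the one proved here.

## References

[1] J. Shawe-Taylor and N. Cristianini. Estimating the moments of a random vector with applications. In *Proceedings of GRETSI*, 2003.

[2] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

[3] G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. Jordan. A robust minimax approach to classification. *Journal of Machine Learning Research*, 3:555–582, 2002.

[4] C. Borgs, J. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi. Convergent sequences of dense graphs I. *Advances in Mathematics*, 219, 2008.

[5] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40, 2011.

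[6] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.

[7] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

[8] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 24, 2023.

[9] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

[10] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

[11] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

[12] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40, 2011.

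[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[14] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. Elsevier, 2001.

[15] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

[16] I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. In *FOCS*, 2010.

[17] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proceedings of the American Mathematical Society*, 134, 2006.
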